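\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}

\title{Solving Clock Networks by Swapping Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R$ be a finite set of positive integers with largest element $r$, and let $n \geq r$. The clock network $N_n(R)$ has nodes $v_1,\ldots,v_{n+r}$, and each $v_k$ with $k>r$ hears the nodes $v_{k-j}$ with $j \in R$. The information flow problem is to reproduce at the last $r$ nodes the messages given to the first $r$. Atkins showed that there is a linear solution over $\Z_s$, for every $s \geq 2$, when $R=\{1,\ldots,r\}$, and also when $\gcd(R)=1$ and $n \geq 3r^3$. We give short proofs of both statements, without determinants or matrix factorisations. For the second, we treat the network as $r$ registers and swap any two of them in $3r$ rounds of updates, so that $n \geq 3r^2(r-1)$ is enough.
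\end{abstract}

\maketitle

\section{The Information Flow Problem}

In network coding \cite{Ahlswede}, a node may combine the messages it hears before passing anything on. The information flow problem asks whether this lets several senders reach their own receivers simultaneously. Riis \cite{Riis} related the problem to guessing numbers and asked about clock digraphs. Wu, Cameron and Riis \cite{Wu} studied the special case of shift graphs, and Atkins \cite{Atkins} answered Riis's question. Theorems~\ref{thm:full} and~\ref{thm:general} below recover the two main results of \cite{Atkins} (Theorem~2.5 and Corollary~4.7 there). Neither proof relies on a cited result.

We write $[r]=\{1,\ldots,r\}$. Throughout, $R$ is a finite non-empty set of positive integers and $r=\max(R)$, while $n \geq r$ and $s \geq 2$ are integers.

\begin{defn}
The \emph{clock network} $N_n(R)$ is the digraph on $v_1,\ldots,v_{n+r}$ with an edge $v_{k-j}v_k$ whenever $r<k \leq n+r$ and $j \in R$. Its first $r$ nodes are the \emph{input nodes} and its last $r$ nodes are the \emph{output nodes}. It is \emph{full} if $R=[r]$.
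\end{defn}

\begin{defn}
A \emph{linear circuit} on $N_n(R)$ over $\Z_s$ is a choice of coefficients $\lambda_{kj} \in \Z_s$, one for each edge. Given an input $c \in \Z_s^r$, it assigns a value $X_k$ to each node $v_k$ by the rules
$$ X_i=c_i \quad (i \in [r]), \qquad X_k=\sum_{j \in R}\lambda_{kj}X_{k-j} \quad (r<k \leq n+r). $$
The network is \emph{linearly $s$-solvable} if some such circuit gives $X_{n+i}=c_i$ for every input $c$ and every $i \in [r]$.
\end{defn}

For $n>r$, gluing each input node to its output node turns $N_n(R)$ into a clock digraph. If the network is linearly $s$-solvable, then this digraph has guessing number $r$ and information defect $n-r$ over an alphabet of size $s$ (see \cite{Riis} and \cite[Theorem~1.5]{Atkins}).

\section{Full Clock Networks}

Atkins solves the full clock network with a matrix built by the Euclidean algorithm, whose minors he then evaluates. It is quicker to lengthen a solution by one node at a time. This idea is due to Hollmann and Tolhuizen \cite[Theorem~3.2]{HT}, who used it over finite fields to construct codes for bursts of erasures. Below, a back substitution takes the place of their lemma on hyperplanes. It works over $\Z$, and so for every $s$ at once. Let $e_1,\ldots,e_r$ be the standard basis of $\Z^r$.

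\begin{prop}
\label{prop:bases}
For every $n \geq r$ there is a sequence $w_1,\ldots,w_n$ in $\Z^r$, beginning with $e_1,\ldots,e_r$, in which any $r$ cyclically consecutive terms form a $\Z$-basis of $\Z^r$.
\end{prop}
\begin{proof}
The case $n=r$ is clear. Given such a sequence of length $n$, we append a vector $w=\mu_1e_1+\cdots+\mu_re_r$. Each new run of $r$ cyclically consecutive terms is obtained, for some $i \in [r]$, by putting $w$ in place of $e_i$ in the basis
$$ \{\,\underbrace{w_{n-r+i+1},\ldots,w_n}_{r-i \text{ terms}},\ e_1,\ldots,e_i\,\}. $$
The result is again a basis if the $e_i$-coordinate of $w$ in this basis is $1$. That coordinate is $\mu_i$ plus a fixed integer combination of $\mu_{i+1},\ldots,\mu_r$. So we can meet all $r$ conditions by choosing the integers $\mu_r,\mu_{r-1},\ldots,\mu_1$ in turn.
\end{proof}

\begin{thm}
\label{thm:full}
The network $N_n([r])$ is linearly $s$-solvable whenever $n \geq r \geq 1$ and $s \geq 2$.
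\end{thm}
\begin{proof}
Continue the sequence of Proposition~\ref{prop:bases} by $w_{n+i}=e_i$ for $i \in [r]$. Each $w_k$ with $k>r$ comes straight after a basis, so $w_k=\sum_{j=1}^r\lambda_{kj}w_{k-j}$ for some integers $\lambda_{kj}$. Modulo $s$, these coefficients form a circuit with $X_k=w_k \cdot c$ for all $k$. In particular $X_{n+i}=c_i$.
\end{proof}

\section{A specific case}

The general proof repeats a single operation, which we first illustrate for $R=\{1,3\}$.

\begin{ex}
\label{ex:13}
Write the values of the nodes in rows of three. Each entry may then use the entry above it and the entry just before it in reading order. From the input $(x,y,z)$ we can produce the following values.
$$ \begin{array}{l|ccc}
X_1,X_2,X_3 & x & y & z \\
X_4,X_5,X_6 & x & y & z-y \\
X_7,X_8,X_9 & x & y-x & z-y \\
X_{10},X_{11},X_{12} & -x & y-x & z-x
\end{array} $$
Think of each column as a register and each new row as a round of updates. In three rounds, the first register has been subtracted from both of the others and has changed sign. The third register never reads the first: it subtracts the old content of the second register, and later adds the new content.
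\end{ex}

\section{General Clock Networks}

If $\gcd(R)$ does not divide $n$, then no path leads from $v_1$ to $v_{n+1}$. Solvability for all large $n$ therefore requires $\gcd(R)=1$, as noted in \cite[Lemma~4.1]{Atkins}. To prove that this condition suffices, we read a circuit as a program which overwrites one register at a time, as in memoryless computation \cite{BGT,GR}.

\begin{defn}
For $a \in [r]$, \emph{register} $a$ consists of the nodes $v_k$ with $k \equiv a \pmod r$. As the nodes are evaluated in order, the \emph{content} of a register is the value of its latest node, so register $a$ starts with $c_a$.
\begin{itemize}
\item Register $a$ \emph{sees} register $b$ if $a-b \equiv j \pmod r$ for some $j \in R$. Since $r \in R$, each register sees itself.
\item A \emph{move} at $a$ replaces its content by a linear combination of the contents of the registers it sees. The \emph{idle} move changes nothing.
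\item A \emph{round} is a block of nodes $v_{qr+1},\ldots,v_{qr+r}$ with $q \geq 1$.
\item If the contents are $x_1,\ldots,x_r$, then the \emph{pivot} at $t$ replaces $x_t$ by $-x_t$, and $x_u$ by $x_u-x_t$ for every $u \neq t$.
\end{itemize}
\end{defn}

When a non-input node $v_k$ is reached, the contents of the registers are $X_{k-r},\ldots,X_{k-1}$, so $v_k$ can make any move at its own register. Hence one round can carry out any sequence of moves at strictly increasing registers, with its other nodes idle.

The pivot is the transpose of Atkins's toggle matrix, and the moves below are a transposed form of his construction \cite[Proposition~4.4]{Atkins}. The same two passes over a tree appear in the synthesis of CNOT circuits \cite{NGM}. Our simplification comes from the timing. Atkins spends a whole round on each move, and so $2r-3$ rounds on a toggle. He then economises on toggles by means of a cycle decomposition, at the top of a chain of factorisations through atomic, step and toggle matrices. We observe that the moves fit into $r$ rounds. This is cheap enough that we can simply swap the messages into place, two at a time.

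\begin{prop}
\label{prop:pivot}
If $\gcd(R)=1$, then the pivot at any register $t$ can be carried out in $r$ rounds.
\end{prop}
\begin{proof}
Modulo $r$, every difference $u-t$ is a sum of elements of $R$. List the registers as $t=u_1,u_2,\ldots,u_r$, in order of the least number of summands needed. Then each $u \neq t$ sees a register $\pi(u)$ which is earlier in the list. Starting from contents $x_1,\ldots,x_r$, make the following moves.
\begin{enumerate}
\item For $u=u_r,\ldots,u_2$, subtract the content of $\pi(u)$ from that of $u$. As $\pi(u)$ is still untouched, $u$ now holds $x_u-x_{\pi(u)}$.
\item Negate the content of $t$.
\item For $u=u_2,\ldots,u_r$, let $u$ idle if $\pi(u)=t$. Otherwise add to it the content of $\pi(u)$, which by now is $x_{\pi(u)}-x_t$. Either way, $u$ ends with $x_u-x_t$.
\end{enumerate}
This is the pivot at $t$. The registers at which we moved form the palindrome
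$$ u_r,\ldots,u_2,u_1,u_2,\ldots,u_r. $$
Each pair $u_i,u_{i+1}$ is passed once in each direction, so the palindrome has exactly $r-1$ descents. Cutting it at the descents leaves $r$ increasing runs, and each run takes one round.
\end{proof}

\begin{thm}
\label{thm:general}
Suppose that $\gcd(R)=1$, and let $n \geq r=\max(R)$. If $n \geq 3r^2(r-1)$, and in particular if $n \geq 3r^3$, then $N_n(R)$ is linearly $s$-solvable for every $s \geq 2$.
\end{thm}
\begin{proof}
Let distinct registers $a$ and $b$ hold $x$ and $y$, and let $z$ stand for the content of any other register. Pivots at $a$, $b$ and $a$ have the effect
$$ (x,y,z) \mapsto (-x,\,y-x,\,z-x) \mapsto (-y,\,x-y,\,z-y) \mapsto (y,x,z). $$
So by Proposition~\ref{prop:pivot} we can swap two contents in $3r$ rounds, leaving the rest as they were. Every permutation of $r$ objects is a product of at most $r-1$ swaps. We can therefore bring each $c_i$ to the register containing $v_{n+i}$ using at most $3r^2(r-1)$ of the $n$ non-input nodes. Let all later nodes idle. Since $v_{n+i}$ is the last node of its register, $X_{n+i}=c_i$.
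\end{proof}

The circuit just built is the same for every $s$. Each node uses at most two incoming edges, with coefficients $\pm1$.

For $\gcd(R)=1$, let $n_0(R) \geq r$ be the least length from which $N_n(R)$ is always linearly $s$-solvable for every $s \geq 2$. The swap above is the case $k=2$ of Atkins's identity for $k$-cycles \cite[Proposition~4.5]{Atkins}, transposed. Although Theorem~\ref{thm:general} does not need the general identity, combining it with Proposition~\ref{prop:pivot} halves his bound. Write the contents as $p_u-p_0$ for $u \in [r]$, starting with $p_0=0$. The pivot at $t$ exchanges $p_t$ and $p_0$, so for distinct $a_1,\ldots,a_k$, the pivots at $a_1,\ldots,a_k,a_1$ permute the contents by the cycle $(a_1\,\cdots\,a_k)$. As $k+1 \leq 3k/2$ for $k \geq 2$, any permutation takes at most $3r/2$ pivots, and hence
$$ n_0(R) \leq \tfrac{3}{2}r^3. $$
In the other direction, $n_0(\{1,r\}) \geq r^2-r$ for $r \geq 3$ by \cite[Example~4.8]{Atkins}. We do not know whether a quadratic upper bound holds for all $R$ with $\gcd(R)=1$.

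\end{document}
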